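# Random Search as Normalized Descent: Evading Saddle Points at the First-Order Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

The (1+1) evolution strategy (ES) samples one Gaussian neighbour per round, keeps it if it is no worse, and tunes its step size by the one-fifth success rule. Random search of this kind finds a point with gradient norm $\epsilon$ in about $d/\epsilon^2$ evaluations. We determine how much more it costs to avoid saddle points. For smooth functions with Lipschitz Hessians, the unmodified algorithm visits an $\epsilon$-second-order stationary point within $\tilde O(d/\epsilon^2+d^4/\epsilon^{3/2})$ evaluations. For small $\epsilon$ this is the first-order rate, and we show that no step-size rule improves it by more than logarithmic factors. The proof views the algorithm as noisy normalized gradient descent and analyzes the power iteration that such steps perform near a saddle.

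## 1 Introduction

The (1+1)-ES (Rechenberg, 1973) is among the oldest derivative-free methods. It makes one evaluation and one comparison per round, and it needs no knowledge of the objective. Saddle points look like a serious obstacle for it. At a saddle with one direction of negative curvature, a random direction descends with probability exponentially small in the dimension $d$, and each failure shrinks the step further.

For gradient descent the price of saddles is understood. Ge et al. (2015) showed that it is polynomial, and Jin et al. (2017) showed that with added perturbations it is only logarithmic. We prove the analogue of the second result for the (1+1)-ES, with nothing added to the algorithm. Once $\epsilon\lesssim d^{-6}$, it visits a second-order stationary point within $\tilde O(d/\epsilon^2)$ evaluations. This rate is tight up to logarithms.

Our starting point is an observation of Levy (2016). A normalized gradient step of length $\sigma$ acts on the gradient $g$ as a step of the power method: a component of curvature $-\gamma$ is multiplied by $1+\gamma\sigma/\|g\|$, which can be useful however small $g$ is. The mean step of the ES is roughly a normalized gradient step, and the success rule keeps $\sigma/\|g\|$ of order at least $1/(\beta d)$, where $\beta$ is the smoothness constant. This suggests an escape time of $d\beta/\gamma$.

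Two difficulties stand between this heuristic and a sharp bound. First, freezing the Hessian, as Levy does, is accurate only in a polynomially small ball. We run the power method in coordinates transported by the gradient flow instead. Second, the noise is controlled by the algorithm, and it can erase the unstable component. We show that a rare large decrease of the objective keeps the gradient large for long enough to produce a still larger decrease.

### 1.1 Related Work

The closest work is by Glasmachers (2021). He proves that on a nondegenerate quadratic saddle the (1+1)-ES passes the critical value almost surely, with no bound on the time. His pairing of mirrored samples is the origin of the reflection in our Lemma 13. First-order guarantees for the algorithm on smooth non-convex functions appear in arXiv:2612.24510, and Bergou et al. (2020) prove the rate $O(d/\epsilon^2)$ for a related random search. Our step-size potentials follow Akimoto et al. (2018). The role of the trace of the Hessian is known from convex quadratics (Morinaga et al., 2021), where Jägersküpper (2006) proved lower bounds similar to ours.

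For random search with fixed radii, Lucchi et al. (2021) obtain a second-order bound exponential in $d$. They remove the exponential by adding an explicit power iteration. Full finite-difference gradients give $\tilde O(d/\epsilon^2)$ evaluations (Flokas et al., 2019), while perturbed two-point estimators give $\tilde O(d/\epsilon^{5/2})$ (Ren et al., 2023). Purpose-built comparison methods can depend better on $\epsilon$ (Wang et al., 2026). Our tightness claim concerns the ES, not all algorithms with the same oracle.

## 2 Setting and Assumptions

Throughout, $f:\mathbb R^d\to\mathbb R$ has a $\beta$-Lipschitz gradient and a $\rho$-Lipschitz Hessian. Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $\|X\|_k=(\mathbf E\|X\|^k)^{1/k}$ for random $X$. We write $\lambda_{\min}(x)$ for the least eigenvalue of $\nabla^2f(x)$.

**Definition 1.** A point $x$ is *$(\epsilon,\gamma)$-stationary* if $\|\nabla f(x)\|\le\epsilon$ and $\lambda_{\min}(x)\ge-\gamma$.

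We use two published inequalities. For a polynomial $Q$ of degree at most two and a standard Gaussian $u$, Carbery and Wright (2001) give
$$P(|Q(u)|\le\theta\|Q(u)\|_2)\le C\sqrt\theta.\tag{CW}$$
For martingale differences $\xi_i$, with $\mathbf E_i$ the expectation given the past, Burkholder (1973) gives
$$\mathbf E\Big|\sum\xi_i\Big|^8\le C\,\mathbf E\Big(\sum\mathbf E_i\xi_i^2\Big)^4+C\,\mathbf E\sum\xi_i^8.\tag{B}$$

## 3 The (1+1)-ES and Main Results

> **Algorithm 1: (1+1)-ES with the one-fifth success rule**
>
> **Input:** $x_0\in\mathbb R^d$, $\sigma_0>0$, a constant $\alpha>1$.
>
> **For** $t=0,1,\dots$, draw $u_t\sim\mathcal N(0,I_d)$ and let $y_t=x_t+\sigma_tu_t$.
> - If $f(y_t)\le f(x_t)$, accept: $x_{t+1}=y_t$ and $\sigma_{t+1}=\alpha\sigma_t$.
> - Otherwise reject: $x_{t+1}=x_t$ and $\sigma_{t+1}=\alpha^{-1/4}\sigma_t$.

**Theorem 2.** Let $\epsilon,\Delta>0$, $0<\gamma\le\beta$, $\xi\in(0,1)$ and $\nabla f(x_0)\ne0$. With probability at least $1-\xi$, within
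$$T=C\,\frac{d\beta\Delta}{\epsilon^2}+\ell^{C}\left(\frac{d\beta}{\gamma}+\Big(\frac{d\beta}\gamma+d^4\Big)\frac{\rho^2\Delta}{\gamma^3}\right)$$
rounds, Algorithm 1 visits an $(\epsilon,\gamma)$-stationary point or lowers $f$ by $\Delta$.

**Notation:** Constants $c,C,\ell_0>0$ depend only on $\alpha$. The notation $\tilde O$ hides powers of
$$\ell=\Big\lceil\ell_0+\log\tfrac{d\beta}{\gamma\xi}+\big|\log\tfrac{\rho\epsilon}{\gamma^2}\big|+\big|\log\tfrac{\rho^2\Delta}{\gamma^3}\big|+\big|\log\tfrac{\rho\sigma_0}{\gamma}\big|+\big|\log\tfrac{\rho\|\nabla f(x_0)\|}{\gamma^2}\big|\Big\rceil .$$

The theorem allows degenerate and non-isolated saddles. The customary choice $\gamma=\sqrt{\rho\epsilon}$ gives the following.

**Corollary 3.** Let $\nabla f(x_0)\neq 0$, $f(x_0)-\inf f<\Delta$ and $\epsilon\le\min\{\beta^2/\rho,\ \rho^{1/3}\Delta^{2/3}\}$. With probability at least $1-\xi$, Algorithm 1 visits an $(\epsilon,\sqrt{\rho\epsilon})$-stationary point within
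$$\tilde O\big(d\beta\Delta\,\epsilon^{-2}+d^4\sqrt\rho\,\Delta\,\epsilon^{-3/2}\big)$$
evaluations. For $\epsilon\le\beta^2/(\rho d^6)$ this is $\tilde O(d\beta\Delta/\epsilon^2)$.

### 3.1 Tightness

**Proposition 4.** Let $\kappa\ge2$ and $d\ge C\log(d\kappa)$. Let $f(x)=\cos x^{(1)}+\frac\kappa2\sum_{i\ge2}(x^{(i)})^2$ and $x_0=(\frac12,0,\dots,0)$. Choose $\sigma_t$ by any rule depending on the past. With probability at least $1/2$, the first $cd\kappa/\sqrt{\log(d\kappa)}$ iterates all satisfy $\|\nabla f\|>1/5$ and $\lambda_{\min}<-1/2$.

Take $\kappa=\beta\Delta/(50\epsilon^2)$. The function $\frac\Delta2f(10\epsilon x/\Delta)$ is $\beta$-smooth, has initial gap below $\Delta$, and has a $500\epsilon^3/\Delta^2$-Lipschitz Hessian. So the leading term of Corollary 3 is tight up to logarithms for small $\epsilon$, provided $d\ge C\log(d\kappa)$.

## 4 Analysis Overview

Replacing $f$ by $\rho^2\gamma^{-3}f(\gamma x/\rho)$, we assume $\gamma=\rho=1$ and $\beta\ge1$. Put
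$$\zeta=\ell^{-200},\qquad\bar\sigma=\zeta^6(d\beta+d^4)^{-1/2}.$$
The constant $\ell_0$ is chosen last, so $1/\ell$ and $\zeta$ are smaller than every other constant. The letter $\theta$ denotes a small constant that is free within each argument.

For a state $(x,\sigma)$, let $g=\nabla f(x)$, $y=x+\sigma u$, $D(u)=f(y)-f(x)$ and $p=P(D\le0)$. A superscript $+$ denotes the value after one round. Lemmas are applied at stopping times by conditioning on the past and resetting the clock.

Fix $\eta\in(0,1]$ with $\frac13\alpha^{-\eta}+\frac23\alpha^{\eta/4}<1$. Then
$$p\ge\tfrac13\quad\Longrightarrow\quad\mathbf E\log(\sigma^+/\sigma)\ge\tfrac16\log\alpha,\qquad\mathbf E(\sigma/\sigma^+)^\eta\le1-c.\tag{1}$$
Since $\mathbf E|D-\sigma\langle g,u\rangle|\le\beta d\sigma^2$, we have $p\ge1/3$ whenever $\sigma\le c_1\|g\|/(\beta d)$.

Call $(x,\sigma)$ a *saddle state* if $\lambda_{\min}(x)\le-1$ and $\sigma\le\bar\sigma$. The first lemma relates the step size and the gradient crudely.

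**Lemma 5.** With probability at least $1-\xi/3$, for all $t\le e^{5\ell}$,
$$\|g_t\|\le e^{C_0\ell}\sigma_t,\qquad|f(y_t)-f(x_t)|\le e^{C_0\ell}\sigma_t^2,\tag{2}$$
and $\|g_t\|\ge e^{-C_0\ell}\sigma_t$ at saddle states.

Let $\sigma_*=\min\{c_1\epsilon/(\beta d),\bar\sigma\}$ and $U=|\log_\alpha(\alpha\sigma/\sigma_*)|$. Call an accepted round *useful* if it lowers $f$ by at least $\delta$, or leads to a saddle state or an $(\epsilon,1)$-stationary point.

**Lemma 6.** For some $\delta\ge c\min\{\epsilon^2/(\beta d),\bar\sigma^2\}$, every state that is neither $(\epsilon,1)$-stationary nor a saddle state satisfies
$$\mathbf E[U^+-U]\le5P(\text{useful})-1/8.$$

A saddle state is *admissible* if $|\log(\|g\|/\sigma)|\le C_0\ell$ and $\sigma\ge e^{-\ell^{12}}$. The next lemma is the core of the paper.

**Lemma 7.** An admissible saddle state determines a power of two $N\le4d\beta$ and a *trial*. The trial is a stopping time $1\le\tau\le N/\zeta$ together with a success event, decided at time $\tau$, of probability at least $c\ell^{-8}$. Moreover:

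1. On success, $f(x_\tau)\le f(x_0)-N\bar\sigma^2$.
2. If (2) holds up to time $\tau$, then $\sigma_\tau\ge e^{-C\ell}\sigma_0$, and on success $\sigma_\tau\ge e^{-C\ell}$.

*Proof sketch of Theorem 2.* Trials lower $f$ by $\tilde\Omega(\bar\sigma^2)$ per round on average. A constant fraction of the remaining rounds is useful. Successes are frequent enough to keep every trial admissible. Appendix A gives the full proof.

## 5 Analysis

### 5.1 Large Gradients or Large Steps

**Lemma 8.** Let $\Sigma$ be a Borel set. Suppose each $y\in\Sigma$ has a direction such that all lines in that direction meet $\Sigma\cap B(y,2\varrho)$ in length at most $h$. Then for $0<a\le\sigma$,
$$P(x+\sigma u\in\Sigma)\le h/a+a\sqrt d/\varrho .$$

*Proof.* Write $x+\sigma u=m+au'$ with $u'$ standard Gaussian and independent of $m$, and condition on $m$. If $B(m,\varrho)$ contains some $y\in\Sigma$, it lies in $B(y,2\varrho)$. Integrating along the direction of $y$ bounds the probability of $\Sigma\cap B(m,\varrho)$ by $h/a$. Markov's inequality bounds the probability of leaving $B(m,\varrho)$. ∎

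*Proof of Lemma 6.* Let $\delta=\theta^2\min\{\epsilon\sigma_*,\bar\sigma^2\}$, and first suppose $\sigma\ge\sigma_*/\alpha^2$. An accepted round that is not useful has $|D|<\delta$ and is of one of two kinds.

- $\|\nabla f(y)\|>\epsilon$. Apply Lemma 8 along $\nabla f(y)$, with $\varrho=\epsilon/(4\beta)$, $h=4\delta/\epsilon$ and $a=\theta\sigma_*/\alpha^2$.
- $\lambda_{\min}(y)<-1$ and $\alpha\sigma>\bar\sigma$. Apply it along the bottom eigenvector, with $\varrho=1/4$ and $a=\bar\sigma/\alpha$. The second derivative along these lines is at most $-1/2$ in the ball, so $h=C\sqrt\delta$.

The total probability is at most $C\theta+4\bar\sigma\sqrt d\le1/10$.

If $\sigma\le\sigma_*$, the hypotheses force $\|g\|>\epsilon$, so $p\ge1/3$. There are now three cases. For $\sigma<\sigma_*/\alpha^2$, the drift of $U$ is at most $-1/6$. For $\sigma>\sigma_*$, it is $\frac54p-\frac14\le\frac54P(\text{useful})-\frac18$. In between, it is at most $1$, and $P(\text{useful})\ge7/30$. ∎

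### 5.2 Step Size Versus Gradient

*Proof of Lemma 5.* Let $X=(\|g\|/(\beta d\sigma))^\eta$. Then $X^+\le(\sigma/\sigma^+)^\eta(X+(\|u\|/d)^\eta)$, and (1) applies when $X$ is large. So $\mathbf EX^+\le X+C$. Markov's inequality for $X_t$ and $\|u_t\|$, with a union bound, gives (2).

Next let $a=e^{-8\ell}\min\{\sigma_t,1\}$. Apply Lemma 8 to $\{\lambda_{\min}\le-1,\ \|\nabla f\|\le e^{-8\ell}a\}$, with $\varrho=1/4$ and $h=4e^{-8\ell}a$. Except with probability $Ce^{-2\ell}$, no $y_t$ falls in its set. An iterate $x_t$ is either $x_0$, whose gradient has norm at least $e^{-\ell}$, or the last accepted $y_{t'}$, in which case $\sigma_t\le\alpha\sigma_{t'}$. The lower bound follows. ∎

### 5.3 Saddle Points

#### Intuition and Proof Sketch

Below, $\Lambda$ is an effective curvature and $N$ is the time scale of the power method. While $f$ falls by $K^2\Lambda z^2$, the noise moves any one coordinate by about $Kz$. An unstable component of size $z$ therefore survives the noise with probability about $1/K$. While it survives it grows exponentially, which forces the decrease to occur within $\tilde O(N)$ rounds.

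Repeating such attempts achieves the decrease in about $KN$ rounds, during which the iterate moves about $K^{3/2}z\sqrt N$. But two nearly critical points whose values differ by $K^2\Lambda z^2$ must be about $K^2z\sqrt N$ apart. So the iterate cannot reach another nearly critical point, and we may double $z$ and repeat.

#### Analysis

**Local frame:** Fix $\bar x$ with Hessian $H$ and $\lambda=-\lambda_{\min}(\bar x)\ge1$. Let $\Lambda=|\operatorname{tr}H|+\|H\|_F$, and let $N\le 4d\beta$ be the least power of two that is at least $\max\{\Lambda,d\}$. Put
$$s=\zeta^3\min\{\Lambda N^{-3/2},1/d\},\qquad R=s\sqrt N .$$
Then
$$R\le\zeta^3\Lambda/N,\qquad sd\le\zeta^3,\qquad\Lambda\zeta^4s^2\ge N\bar\sigma^2.\tag{3}$$
For the last inequality, use $N\le2\Lambda$ if $\Lambda\ge d$ and $N\le2d$ otherwise. In particular $\bar\sigma\le\zeta^2s$.

Let $\mathcal U$ be the set of states with $\|x-\bar x\|\le R$, $\sigma\le s$ and $g\ne0$. Write $G=\|g\|+\sigma\Lambda$. A bounded stopping time is *local* if all earlier states are in $\mathcal U$.

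**Part 0:** We begin with a single round.

**Lemma 9.** On $\mathcal U$ the following hold.

- (a) $\mathbf E|D|\le C\sigma G$, and $P(|D|\le\theta\sigma G)\le C\sqrt\theta$ for $\theta\ge\sqrt\zeta$.
- (b) $\|\nabla f(y)-g\|_3\le C\sigma\Lambda$. There is $C_1\ge1$ such that $p\ge1/3$ if $\|g\|\ge C_1\sigma\Lambda$.
- (c) Either $p\le0.9$ throughout $\mathcal U$, or $p\ge1/3$ throughout $\mathcal U$.
- (d) $\Gamma=1_{\|y-\bar x\|\le R}\,\log^+(\|g\|/\|\nabla f(y)\|)$ satisfies $\|\Gamma\|_2\le C$.

**Part 1:** Next we bound the movement of the iterates by the decrease of $f$, in the spirit of "improve or localize" (Jin et al., 2018). Call a state in $\mathcal U$ *active* if $p\ge p_0$ and $\|g\|\le C_2\sigma\Lambda$. The constants $p_0,C_2$ are fixed in the next lemma. Let $k_\tau$ count the active times before $\tau$, and let $S_\tau=\sum_{t<\tau}\sigma_t^2$. Put $V=|\log(\|g\|/(\alpha C_1\sigma\Lambda))|$ on $\mathcal U$ and $V=0$ elsewhere.

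**Lemma 10.** Let $\tau$ be local.

- (a) If $f(x_t)>f(x_0)-F$ for all $t<\tau$, then $\|S_\tau\|_4\le C(F/\Lambda+\sigma_0^2)$.
- (b) $\max_{t\le\tau}\|x_t-x_0\|\le\sqrt{\tau S_\tau}+Y$, where $\mathbf EY^2\le4N\,\mathbf ES_\tau$.
- (c) $\mathbf E[\tau+V_\tau]\le C(V_0+\mathbf Ek_\tau)$.
- (d) If the initial state is active, then $\mathbf E\sum_{t<\tau}G_t^2\le C\Lambda^2(\sigma_0^2+\mathbf ES_\tau)$.

Call $x$ *$z$-flat* if some point $b$ satisfies
$$\|b-x\|\le z\sqrt N,\qquad|f(b)-f(x)|\le\Lambda z^2,\qquad\|\nabla f(b)\|\le\Lambda z/\sqrt N,$$
and *$z$-steep* otherwise. Flatness persists as $z$ increases.

**Lemma 11.** Let $z\le s$ and $1\le B\le1/\zeta$. If $x,x'$ are $z$-flat and $\|x-x'\|\le Bz\sqrt N$, then $|f(x)-f(x')|\le8B\Lambda z^2$.

*Proof.* The witnesses $b,b'$ are within $\varrho=3Bz\sqrt N$ of each other, and $\varrho^2\le\Lambda z/\sqrt N$ by (3). The trapezoid rule gives
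$$|f(b)-f(b')|\le\varrho\Lambda z/\sqrt N+\varrho^3/12\le6B\Lambda z^2.$$
Passing to $x,x'$ adds at most $2\Lambda z^2$. ∎

**Part 2:** We now construct the unstable component and show that it grows. Fix $z$ with $e^{-\ell^{13}}\le z\le s$, and put $\omega=\zeta^2z\Lambda/N$.

**Lemma 12.** There are $\mu\ge1/3$ and a $C^1$ map $W:\mathbb R^d\to\mathbb R^d$ with the following properties. For $\|x-\bar x\|\le R$, let $A$ be its Jacobian at $x$ and $w=\|W(x)\|$. Then:

- (W1) $\frac12\le\|A\|_F\le2$ and $\|A(\nabla^2f(x)+\mu I)\|\le C\zeta\mu$.
- (W2) $-\langle W(x),A\nabla f(x)\rangle\ge w(\mu w-\omega)$.
- (W3) $\|W(x+\sigma u)-W(x)-\sigma Au\|_8\le C\zeta\sigma^2/z$ for all $\sigma>0$.

The next lemma is the power method for the ES.

**Lemma 13.** Consider a state in $\mathcal U$ with $p\le0.9$.

- (a) If $w\ge\zeta z$, then $\langle W/w,\mathbf E[W^+-W]\rangle\ge\frac cN\,w\,1_{\rm active}-C\zeta\sigma^2(1/w+1/z)$.
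- (b) If $w,\sigma\le z$ and $x$ is $z/2$-steep, then $\langle W,\mathbf E[W^+-W]\rangle\ge-C\zeta(\sigma^2+z^2/N)$.

**Lemma 14.** Let the initial state be active, and suppose that $\sigma_0\ge z$ or that $x_0$ is $z$-steep. Let $1\le K\le\ell^{99}$, and let $\tau\ge1$ be local with
$$f(x_t)>f(x_0)-K^2\Lambda z^2,\qquad\|x_t-x_0\|\le K^2z\sqrt N\qquad(t<\tau).$$
Then there is a stopping time $1\le\tau'\le\tau$, called an *attempt*, such that
$$P(\tau'=\tau)\ge cK^{-8/7},\qquad\mathbf Ek_{\tau'}\le CN\ell,\qquad G_t\ge c\Lambda z/N\quad(t<\tau').$$

Appendix C proves Lemmas 9, 10 and 12–14.

*Proof of Lemma 7.* Use the frame centred at the starting point.

*Waiting.* Run until the state is active, or leaves $\mathcal U$, or $f$ has fallen by $\Lambda\zeta^4s^2$, or $C_3\ell$ rounds have passed. If the decrease has occurred, declare success. Otherwise continue only if the state is active and
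$$V\le C_3\ell,\qquad\sigma\le\zeta s,\qquad\|x-\bar x\|\le R/2,$$
and declare failure if not.

Admissibility and Lemma 10 give $\mathbf E[\tau+V_\tau]\le C\ell$ and $\mathbf ES_\tau\le C\zeta^4s^2$ for this phase. Also $\sigma_\tau\le\max\{\sigma_0,\alpha\sqrt{S_\tau}\}$, and by Lemma 9(d) a zero gradient in the ball has probability zero. By Lemma 10(b) and Markov's inequality, failure has probability at most $1/2$ for large $C_3$. We now condition on continuing and reset the clock.

*Stages.* Let $\nu$ be the least number in $[\sigma_0,\zeta s]$ for which $x_0$ is $\nu$-flat, or $\nu=\zeta s$ if there is none. Let $J\ge0$ be least with $2^J\nu\ge\zeta s$, so that $J+1\le\ell^{13}$. For $0\le j\le J$ put
$$z_j=2^j\nu,\qquad K_j=\ell^7(j+1)^7,\qquad F_j=K_j^2\Lambda z_j^2,\qquad R_j=4^{-10}K_j^2z_j\sqrt N .$$
Then $K_j\le\ell^{98}$ and $R_j\le R/2$.

Stage $j$ runs until $f(x_t)\le f(x_0)-F_j$ or an *accident* occurs. An accident means $\|x_t-x_0\|>R_j$, $\sigma_t>s$ or $t\ge N/(2\zeta)$, and it ends the trial in failure. Completing stage $J$ without an accident is success.

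Either $\sigma_0\ge\nu/2$ or $x_0$ is $\nu/2$-steep. So in stage $0$ we may make one attempt with $z=\nu/2$ and $K=2K_0$. The trial fails if this attempt ends before the stage does. Let $\mathcal E$ be the event that it does not, so that $q=P(\mathcal E)\ge cK_0^{-8/7}=c\ell^{-8}$.

For $1\le j\le J$, the point $x_0$ is $z_j$-flat and $F_{j-1}\ge4^{-8}F_j$. Lemma 11 therefore gives
$$f(x)\le f(x_0)-F_{j-1},\quad\|x-x_0\|\le R_j\quad\Longrightarrow\quad x\text{ is }z_j\text{-steep}.\tag{4}$$
So in stage $j$ we may start an attempt with parameters $(z_j,K_j)$ at every active time not covered by an earlier attempt. The expected number of these attempts is at most $CK_j^{8/7}$.

*Accidents are rare.* Let $t_j$ be the end of stage $j$, or of the trial if that is earlier. Then $\mathbf Ek_{t_j}\le CN\ell(1+qjK_j^{8/7})$. Lemma 10(c), and Lemma 10(a) with Hölder's inequality, give
$$\mathbf E[t_j\mid\mathcal E]\le C(j+1)K_j^{8/7}N\ell,\qquad\mathbf E[S_{t_j}\mid\mathcal E]\le Cq^{-1/4}K_j^2z_j^2\le CK_j^{16/7}z_j^2 .$$
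In Lemma 10(b), $\mathbf E[Y\mid\mathcal E]\le Cq^{-1/2}K_jz_j\sqrt N$. Hence
$$\mathbf E\Big[\max_{t\le t_j}\|x_t-x_0\|\ \Big|\ \mathcal E\Big]\le C\sqrt{(j+1)\ell}\;K_j^{12/7}z_j\sqrt N\le\frac{CR_j}{(\ell(j+1))^{3/2}} .$$
Given $\mathcal E$, the three kinds of accident thus have total probability at most $C(\ell^{-3/2}+K_J^3\zeta^2+\ell^{126}\zeta)\le1/2$. So the trial succeeds with probability at least $c\ell^{-8}$, and claim 1 follows from (3).

*Claim 2.* Waiting changes $\sigma$ by a factor of at most $e^{C\ell}$. Afterwards $G_t\ge c\Lambda\nu/N$ at all times before the end, by Lemma 14 and (4). With (2), this gives $\sigma_t\ge e^{-C\ell}\nu$, which proves the first bound.

The same estimate proves the second bound if $J=0$, since then $\nu=\zeta s$. If $J\ge1$, the final point of a successful trial satisfies (4) with $j=J$. Its gradient has norm at least $e^{-C\ell}$, and (2) applies. If success came while waiting, one of those $C_3\ell$ rounds lowered $f$ by at least $e^{-C\ell}$, and the second part of (2) applies. ∎

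## 6 Discussion

For small $\epsilon$, saddle points cost the (1+1)-ES only logarithmic factors. We have not optimized these factors, and their exponents are large. The guarantee is that a good point is visited, and the algorithm does not certify which one. The term $d^4/\epsilon^{3/2}$ comes from saddles whose whole Hessian is small. We do not know whether it can be removed.

## References

- Y. Akimoto, A. Auger, T. Glasmachers. Drift theory in continuous search spaces: expected hitting time of the (1+1)-ES with 1/5 success rule. GECCO, 2018.
- E. Bergou, E. Gorbunov, P. Richtárik. Stochastic three points method for unconstrained smooth minimization. SIAM J. Optim., 2020.
- D. Burkholder. Distribution function inequalities for martingales. Ann. Probab., 1973.
- A. Carbery, J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. Math. Res. Lett., 2001.
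- L. Flokas, E. Vlatakis-Gkaragkounis, G. Piliouras. Efficiently avoiding saddle points with zero order methods: no gradients required. NeurIPS, 2019.
- R. Ge, F. Huang, C. Jin, Y. Yuan. Escaping from saddle points: online stochastic gradient for tensor decomposition. COLT, 2015.
- T. Glasmachers. The (1+1)-ES reliably overcomes saddle points. arXiv:2112.00888, 2021.
- J. Jägersküpper. Probabilistic analysis of evolution strategies using isotropic mutations. Dissertation, Dortmund, 2006.
- C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.
- C. Jin, P. Netrapalli, M. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. COLT, 2018.
- K. Y. Levy. The power of normalization: faster evasion of saddle points. arXiv:1611.04831, 2016.
- A. Lucchi, A. Orvieto, A. Solomou. On the second-order convergence properties of random search methods. NeurIPS, 2021.
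- D. Morinaga, K. Fukuchi, J. Sakuma, Y. Akimoto. Convergence rate of the (1+1)-evolution strategy with success-based step-size adaptation on convex quadratic functions. arXiv:2103.01578, 2021.
- I. Rechenberg. Evolutionsstrategie. Frommann-Holzboog, 1973.
- Z. Ren, Y. Tang, N. Li. Escaping saddle points in zeroth-order optimization: the power of two-point estimators. ICML, 2023.
- H. Wang, C. Zhang, X. Tao, Y. Zhang, T. Li. Finding stationary points by comparisons. arXiv:2606.27082, 2026.
- On the convergence of the (1+1) evolution strategy with 1/5 success rule for smooth nonconvex optimization. arXiv:2612.24510, 2026.

## A Proof of Theorem 2

Note that $T\le e^{5\ell}$. Divide time as follows. Outside a trial, an admissible saddle state starts a trial, and any other state starts a single *ordinary* round. Each of the following events fails with probability at most $\xi/3$.

1. The conclusion of Lemma 5 holds.
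2. Up to time $T$, no $\ell^{10}$ consecutive trials all fail, either among all trials or among those with a given $N$. The failure probability is at most $C\ell e^{5\ell}e^{-c\ell^2}$.
3. The centred sum of the variables $U^+-U-5\cdot1_{\rm useful}$ over ordinary rounds before $T$ is at most $C\sqrt{T\ell}$. This is Azuma's inequality.

Assume all three, and suppose the conclusion of the theorem fails at time $T$.

We first check by induction that every saddle state met outside a trial is admissible. An earlier ordinary round has $\|g\|>\epsilon$ or $\sigma>\bar\sigma$, so $\sigma\ge e^{-C\ell}$ after it, by (2). The same bound holds at time $0$ and after a successful trial. Fewer than $\ell^{10}$ failed trials have occurred since the last such moment. Hence $\sigma\ge e^{-C\ell^{11}}\ge e^{-\ell^{12}}$, and Lemma 5 gives the other condition.

At most $\Delta/(N\bar\sigma^2)$ trials with a given $N$ succeed. So the time $T_1$ spent in trials satisfies
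$$T_1\le\sum_N\ell^{10}\Big(1+\frac\Delta{N\bar\sigma^2}\Big)\frac N\zeta\le\frac{C\ell^{11}}\zeta\Big(d\beta+\frac\Delta{\bar\sigma^2}\Big).$$
At most $\Delta/\delta+T_1+1$ ordinary rounds are useful. Also $U_0\le C\ell$, and $U$ changes by at most one per round. Lemma 6 and event 3 give
$$0\le U_T\le C\ell+T_1+5(\Delta/\delta+T_1+1)-(T-T_1)/8+C\sqrt{T\ell}.$$
Thus $T\le C(\ell+T_1+\Delta/\delta)$. This is a contradiction if the constant in the theorem is large enough. ∎

## B Proof of Proposition 4

Write $x=(x^{(1)},v)$ and $u=(u_1,u_\perp)$, and let $u_v$ be the component of $u_\perp$ along $v$. Put $L=\log(d\kappa)$ and $G=1+\kappa\|v\|$. Since $f$ never increases, $G\le3\sqrt\kappa$. We have
$$|D/\sigma-Q|\le|u_1|,\qquad Q=\kappa\|v\|u_v+\tfrac12\kappa\sigma\|u_\perp\|^2 .$$
Except with probability $(d\kappa)^{-2}$, we have $|u_1|,|u_v|\le4\sqrt L$ and $\|u_\perp\|^2\ge d/2$. Acceptance then requires $\sigma\le\hat\sigma=16\sqrt LG/(d\kappa)$. So, except with probability $1/(d\kappa)$, none of the first $d\kappa$ rounds is accepted with $\sigma>\hat\sigma$.

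Now let $\sigma\le\hat\sigma$. Changing the sign of $u_1$ affects acceptance only if $|Q|\le|u_1|$. If $\kappa\|v\|\ge1$, then $\partial Q/\partial u_v\ge G/4$ for $|u_v|\le4\sqrt L$. Hence $|\mathbf E[u_11_{D\le0}]|\le C/G$, a bound that is trivial when $\kappa\|v\|<1$.

In these rounds the increment of $x^{(1)}$ therefore has mean at most $C\sqrt L/(d\kappa)$ in absolute value, and variance at most $CL/(d^2\kappa)$. By Doob's inequality, with probability at least $1/2$, $x^{(1)}$ stays in $[\frac14,\frac34]$ for $cd\kappa/\sqrt L$ rounds. Both claims hold on this interval. ∎

## C Omitted Proofs from Section 5.3

### C.1 Proof of Lemma 9

Let $Q=\sigma\langle g,u\rangle+\frac12\sigma^2u^\top Hu$. Then $\|Q\|_2\asymp\sigma G$ and $\|u^\top Hu\|_2\asymp\Lambda$. Since $\sigma\sqrt d\le R$ and $Rd\le\zeta\Lambda$,
$$|D-Q|\le\sigma^2(R+\sigma\|u\|)\|u\|^2,\qquad\mathbf E|D-Q|\le C\zeta\sigma^2\Lambda.\tag{5}$$

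(a) Combine (5), (CW) and Markov's inequality.

(b) We have $\|\nabla f(y)-g\|\le\sigma\|Hu\|+\sigma(R+\sigma\|u\|)\|u\|$, which gives the first claim. The second follows from $\mathbf E|D-\sigma\langle g,u\rangle|\le C\sigma^2\Lambda$.

(c) By (5) and (CW), at every state $D(u)+D(-u)$ has the sign of $u^\top Hu$ except with probability $0.01$. If $p>0.9$ at one state, this sum is nonpositive there with probability at least $0.8$. It is then nonpositive with probability at least $0.78$ at every state, so $p\ge0.39$ everywhere.

(d) We show that $P(\Gamma\ge\log(1/a))\le Ca^{1/4}$ for small $a>0$.

Suppose $\|g\|\le\sigma/\sqrt a$. Inside the ball, the second derivative of $f$ along the bottom eigenvector of $H$ is at most $-1/2$. Integrating along that direction bounds the probability by $Ca\|g\|/\sigma\le C\sqrt a$.

Otherwise, $\langle g,\nabla f(y)\rangle/\|g\|^2$ is the sum of $1$, a centred Gaussian, and a remainder of mean absolute value at most $\sigma^2d/\|g\|\le\sqrt a$. The remainder exceeds $a^{1/4}$ with probability at most $a^{1/4}$. A centred Gaussian of any variance lies within $2a^{1/4}$ of $-1$ with probability at most $Ca^{1/4}$. ∎

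### C.2 Proof of Lemma 10

(a) Let $a=\theta/\alpha^2$, $a'=a(1-\alpha^{-1/2})/2$ and
$$X_t=1_{t<\tau}\big(f(x_t)-f(x_0)+F+a\Lambda\sigma_t^2\big)+a'\Lambda S_{t\wedge\tau}.$$
For $t<\tau$, put $\varrho=a'\Lambda\sigma_t^2/X_t\le1$. If the round is rejected, or lowers $f$ by at least $\theta\Lambda\sigma_t^2$, or has $\tau=t+1$, then $X_{t+1}\le(1-\varrho)X_t$.

The remaining case has probability at most $C\sqrt\theta$, by Lemma 9(a). In that case $X_{t+1}\le(1+C\varrho)X_t$, with $C$ independent of $\theta$. So $X_t^4$ is a supermartingale for small $\theta$, which proves (a).

(b) The increment of $x$ has conditional mean of norm at most $\sigma_t$, and second moment at most $d\sigma_t^2$. Apply Cauchy–Schwarz to the means and Doob's inequality to the rest.

(c) We always have
$$V^+-V\le\log\alpha+\Gamma+\|\nabla f(y)-g\|/(\sigma\Lambda),$$
and the right side has $L^2$ norm at most $C$. So it suffices to show that $V$ has drift at most $-c$ at inactive states.

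If $p<p_0$, then $\|g\|<C_1\sigma\Lambda$, and a rejection lowers $V$ by $\frac14\log\alpha$. Acceptances contribute at most $C\sqrt{p_0}$ to the drift. Take $p_0$ small.

If $\|g\|>C_2\sigma\Lambda$ with $C_2$ large, then $p\ge1/3$. Except with probability $C/C_2$ we have $\|\nabla f(y)-g\|\le\|g\|/\sqrt{C_2}$, and then $V^+-V\le-\log(\sigma^+/\sigma)+C_2^{-1/2}$. By (1), the drift is at most $-\frac16\log\alpha+C/\sqrt{C_2}$.

(d) Let $\Xi=G^{2+\eta}(\sigma\Lambda)^{-\eta}\ge G^2$, and note that $G^+\le G+\|\nabla f(y)-g\|+\alpha\sigma\Lambda$. If $G/(\sigma\Lambda)$ exceeds a large constant, then (1) and Lemma 9(b) give $\mathbf E\Xi^+\le(1-c)\Xi$. Otherwise $\mathbf E\Xi^+\le C\sigma^2\Lambda^2$. Sum over $t<\tau$ and use $\Xi_0\le C\sigma_0^2\Lambda^2$. ∎

### C.3 Proof of Lemma 12

The construction is a finite-time form of the classical linearization of a flow near a fixed point.

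*A band of eigenvalues.* Take $\bar x=0$ and $M=\zeta^2/z\ge d/\zeta$. Choose $L>0$ with $\|e^{-LH}\|_F=M$. Then $e^{\lambda L}\le M$, so $L\le\lambda L\le\ell^{13}$.

Eigenvalues above $-\lambda/3$ contribute at most $dM^{2/3}\le M^2/2$ to $\|e^{-LH}\|_F^2$. Cover the others by $C/\zeta$ intervals $[-(1+\zeta)\mu,-\mu]$ with $\lambda/3\le\mu\le\lambda$. For one of these intervals, the spectral projection $\Pi$ satisfies
$$m:=\|\Pi e^{-LH}\|_F\ge c\sqrt\zeta\,M .$$

*The map.* Let $\chi$ be a smooth radial cutoff at scale $R$, equal to $1$ on $B(0,R)$ and to $0$ outside $B(0,2R)$. Put
$$n(x)=\chi(x)\big(\nabla f(x)-\nabla f(0)-Hx\big),\qquad\mathbf F(x)=\nabla f(0)+Hx+n(x).$$
Then $\|n\|\le CR^2$, $\|n'\|\le CR$, and $n'$ is $C$-Lipschitz. Also $\mathbf F=\nabla f$ on $B(0,R)$. Let $\phi_t$ be the flow of $-\mathbf F$. Choose $x^*$ with $\Pi(\nabla f(0)+Hx^*)=0$, and define
$$W(x)=\Pi(\phi_L(x)-x^*)/m .$$
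The Jacobian $J_t$ of $\phi_t$ at $x$ solves $\dot J_t=-(H+E_t)J_t$ with $\|E_t\|\le CR$, and $A=\Pi J_L/m$.

*(W1).* The $k$-th term of the Dyson series of $J_t$ integrates, over a simplex of volume $t^k/k!$, products of $k$ factors $E$ and of factors $e^{-t_iH}$ with $\sum t_i=t$. The Schatten norm of order $2t/t_i$ of $e^{-t_iH}$ is $\|e^{-tH}\|_F^{t_i/t}$. By Hölder's inequality, each product has Frobenius norm at most $(CR)^k\|e^{-tH}\|_F$. Hence
$$\|J_t-e^{-tH}\|_F\le CRL\,\|e^{-tH}\|_F\qquad(t\le L).\tag{6}$$
So $\|A-\Pi e^{-LH}/m\|_F\le\zeta$, which gives the first claim.

For the second, write $J_L=e^{-LH}-\int_0^LJ_{L,t}E_te^{-tH}dt$, where the propagator satisfies $\|J_{L,t}\|\le2e^{\lambda(L-t)}$. Since
$$\|e^{-tH}(H+\mu I)\|\le e^{\lambda t}\big(\lambda+\min\{2\beta,1/t\}\big),$$
we get $\|A(H+\mu I)\|\le\zeta\mu+CR\ell^{13}M/m\le C\zeta\mu$. Replacing $H$ by $\nabla^2f(x)$ adds at most $2R$.

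*(W2).* The identity $J_L\mathbf F(x)=\mathbf F(\phi_L(x))$ gives
$$A\nabla f(x)=HW(x)+\Pi\,n(\phi_L(x))/m .$$
The last term has norm at most $CR^2/m\le\omega$ by (3), and $-\langle W,HW\rangle\ge\mu w^2$.

*(W3).* Let $\varepsilon_t=\phi_t(x+\sigma u)-\phi_t(x)-\sigma J_tu$. It solves the same linear equation as $J_t$, with a forcing term of norm at most $C\min\{a^2,Ra\}$, where $a=\|\sigma J_tu+\varepsilon_t\|$. This is at most $C(\sigma^2\|J_tu\|^2+R\|\varepsilon_t\|)$. Gronwall's inequality and (6) give
$$\|\varepsilon_L\|_8\le C\sigma^2\int_0^Le^{\lambda(L-t)}\|e^{-tH}\|_F^2\,dt .$$
The integrand is convex, and its endpoint values are at most $dM$ and $M^2$. Therefore $\|\varepsilon_L\|_8/m\le C\sigma^2LM/\sqrt\zeta\le C\zeta\sigma^2/z$. ∎

### C.4 Proof of Lemma 13

Assume $w>0$. Put $e=A^\top W/w$ and $r=-\langle e,g\rangle$. Then $\|e\|\le2$, and $r\ge\mu w-\omega$ by (W2). By (W3),
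$$\langle W/w,\mathbf E[W^+-W]\rangle\ge I-C\zeta\sigma^2/z,\qquad I=\sigma\,\mathbf E[\langle e,u\rangle1_{D\le0}] .$$
If $e=0$, then $I=0$ and $w<\zeta z$, so there is nothing more to prove. Otherwise, let $u_1=\langle e,u\rangle/\|e\|$. Let $u_\perp$ be the part of $u$ orthogonal to $e$, and let $u^*$ be $u$ with $u_1$ negated. Integrating $\nabla f$ along the segment from $x+\sigma u$ to $x+\sigma u^*$ gives
$$D(u^*)-D(u)\ge\frac{2\sigma u_1}{\|e\|}\big(r-\sigma E(u)\big)\qquad(u_1>0),\tag{7}$$
where $E(u)=|\langle(\nabla^2f(x)+\mu I)e,u_\perp\rangle|+\sigma\|u\|^2$. By (W1) and (3), $\|E\|_2\le C\zeta\mu$. Define
$$B_+=\{u_1>0,\ D(u)\le0<D(u^*)\},\qquad B_-=\{u_1>0,\ D(u^*)\le0<D(u)\}.$$
Then $I=\sigma\|e\|\,(\mathbf E[u_1;B_+]-\mathbf E[u_1;B_-])$.

**Case 1: $\mu w\ge2\omega$.** This case includes $w\ge\zeta z$, and here $r\ge\mu w/2$. On $B_-$ we have $\sigma E>r$, so $\mathbf E[u_1;B_-]\le C\zeta\sigma/w$. This proves (b) in this case, and it proves (a) at inactive states. It also proves (a) when $w<\sqrt\zeta\,\sigma$, since then $w\le\zeta\sigma^2/w$.

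It remains to treat an active state with $w\ge\sqrt\zeta\,\sigma$. Let $v$ be an independent copy of $u$, and let $u^\varphi=u\cos\varphi+v\sin\varphi$ for $0\le\varphi\le\pi/2$. With probability at least $p(1-p)/4\ge p_0/40$,
$$u_1,v_1>0,\qquad\min\{D(u),D(u^*)\}\le0<\max\{D(v),D(v^*)\}.$$
For small $\theta$, with probability at least $p_0/80$ this holds together with the following four conditions.

- $u_1,v_1\ge\theta$, so that $u_1^\varphi\ge\theta$ for all $\varphi$.
- $|D|\ge\theta\sigma G$ at $u,u^*,v,v^*$. This uses Lemma 9(a).
- $\sigma E(u^\varphi)\le r/2$ for all $\varphi$. Since $E(u^\varphi)\le E(u)+E(v)$, this fails with probability at most $C\sqrt\zeta$.
- $D(u^\varphi)$ and $D((u^\varphi)^*)$ are $\sigma G/\theta$-Lipschitz in $\varphi$.

For the last condition, the derivative of $D(u^\varphi)$ is a bounded combination of $\sigma\langle g,u\rangle$, $\sigma\langle g,v\rangle$, $\sigma^2u^\top Hu$, $\sigma^2v^\top Hv$ and $\sigma^2u^\top Hv$, plus a remainder as in (5). Its supremum has mean at most $C\sigma G$, and the reflected path has the same law.

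Put $h=\theta\sigma r/(2\|e\|)\le\theta\sigma G/2$. On this event, (7) gives $D((u^\varphi)^*)-D(u^\varphi)\ge2h$ for all $\varphi$. So the closed sets $\{\varphi:D(u^\varphi)\le-h\}$ and $\{\varphi:D((u^\varphi)^*)\ge h\}$ cover $[0,\pi/2]$. The first contains $0$ and the second contains $\pi/2$, so they intersect. Therefore $u^\varphi\in B_+$ on an interval of length $h\theta/(\sigma G)$.

Each $u^\varphi$ is standard Gaussian, so averaging over $\varphi$ gives $\mathbf E[u_1;B_+]\ge cr/(\|e\|G)$. At an active state $G\le C\sigma N$, so the contribution to $I$ is at least $c\sigma\mu w/G\ge cw/N$.

**Case 2: $\mu w<2\omega$.** Only (b) is at issue. We need a small-ball bound that is linear in $h$: for $a,h>0$,
$$P\big(|D|\le h,\ \|\nabla f(y)\|\ge a\big)\le\frac{Ch}{\sigma a}\Big(1+\frac{\sigma\Lambda}a\Big).\tag{8}$$
To prove it, let $X(u)=\nabla f(y)/(\|\nabla f(y)\|^2+a^2)$, and let $\psi$ clip its argument to $[-2h,2h]$. Gaussian integration by parts gives
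$$\mathbf E[\psi'(D)\,\sigma\langle\nabla f(y),X\rangle]=\mathbf E[\psi(D)(\langle u,X\rangle-\operatorname{div}X)]\le2h\big(\mathbf E\|X\|^2+\mathbf E\|X'\|_F^2\big)^{1/2}.$$
The left side is at least $\sigma/2$ times the probability in (8). On the right, $\|X\|\le1/a$ and $\|X'\|_F\le\sigma\|\nabla^2f(y)\|_F/a^2$, while $\mathbf E\|\nabla^2f(y)\|_F^2\le C\Lambda^2$. This proves (8).

Now set $h=4\sigma\ell\omega/\|e\|$. If $h>\Lambda z^2/4$, then $\|e\|\le\sigma/z$ and $w|I|\le C\zeta\sigma^2$. Otherwise split $B_-$ into four parts, and bound the contribution of each to $\|e\|\,\mathbf E[u_1;B_-]$.

- Where $\sigma E>\omega$, it is at most $C\zeta\mu\sigma/\omega$.
- Where $\sigma\|u\|>z\sqrt N/2$, it is at most $C\sigma/z$.
- Where $u_1>\ell$, it is at most $C/N$.
- Elsewhere $0<D\le h$ by (7), so steepness gives $\|\nabla f(y)\|\ge a=\Lambda z/(2\sqrt N)$. By (8), the contribution is at most $C\ell^2\zeta^2(N^{-1/2}+\sigma/z)$.

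Multiplying by $w\sigma\le2\omega\sigma/\mu$ gives $wI\ge-C\zeta(\sigma^2+z^2/N)$. ∎

### C.5 Proof of Lemma 14

If $\sigma_0>z$, replace $z$ by $\sigma_0$. Then $cz/\sqrt N\le\sigma_0\le z$, because either $\sigma_0=z$ or the state is both active and $z$-steep.

Suppose first that $p\ge1/3$ throughout $\mathcal U$. Stop at $\tau$ or when $\sigma_t<\sigma_0/2$. By (1), $\sigma_t^{-\eta}$ is a supermartingale, so $P(\tau'=\tau)\ge1-2^{-\eta}$. By (1) and Lemma 10(a),
$$\mathbf E\tau'\le C\,\mathbf E\log(\alpha\sqrt{S_{\tau'}}/\sigma_0)\le C\ell.$$
Also $G_t\ge\Lambda\sigma_0/2$ before $\tau'$, so the lemma holds. By Lemma 9(c), we may now assume that $p\le0.9$ throughout $\mathcal U$.

Take $W$ from Lemma 12. By (W1) and (W3), $\|W^+-W\|_8\le C\sigma$ whenever $\sigma\le z/\zeta$. Applying (CW) to the squared norm of an affine function of $u$ also gives, for every vector $b$,
$$P(\|W(y)-b\|\le\theta\sigma)\le C\theta\qquad(\sigma\le z,\ \theta\ge\sqrt\zeta).\tag{9}$$

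**First part: creating an unstable component.** We find a stopping time $\tau_1\le\tau$ with $\sigma_{\tau_1}\le\alpha z$ such that, with probability at least $c$, either $\tau_1=\tau$ or $w_{\tau_1}\ge cz$.

Let $z'=\theta z$, with $\theta$ fixed below. If $\sigma_0\ge z'$, then $\tau_1=1$ works, by $p\ge p_0$ and (9). Otherwise $x_0$ is $z$-steep. Let $\tau_1$ be the first time at which one of the following holds:
$$t=\tau,\quad w_t\ge z',\quad\sigma_t\ge z',\quad t=N,\quad\|x_t-x_0\|>\tfrac12z\sqrt N,\quad f(x_t)<f(x_0)-\tfrac12\Lambda z^2 .$$
We may assume $w_0<z'$. Before $\tau_1$, the iterates are $z/2$-steep and $\|g_t\|\ge\Lambda z/\sqrt N$.

By (9), a round is accepted with $\|W^+-W\|<\theta_1\sigma$ with probability at most $C\theta_1$. With $a=\theta_1^2/\alpha^2$, every other outcome satisfies
$$\|W^+-W\|^2-a\big((\sigma^+)^2-\sigma^2\big)\ge a(1-\alpha^{-1/2})\sigma^2 ,$$
and the left side is always at least $-a\alpha^2\sigma^2$. Fix $\theta_1$ small. By Lemma 13(b), $w^2-a\sigma^2$ has drift at least $c\sigma^2-C\zeta z^2/N$. So $\mathbf ES_{\tau_1}\le C(\mathbf Ew_{\tau_1}^2+z'^2)$.

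Bounding the last jump by the sum of fourth powers of all jumps gives $\mathbf Ew_{\tau_1}^2\le2z'^2+Cz'(\mathbf ES_{\tau_1})^{1/2}$. Hence $\mathbf ES_{\tau_1}\le Cz'^2$, with $C$ independent of $\theta$.

Lemma 10(d) now gives $\mathbf E\sum_{t<\tau_1}G_t^2\le C\Lambda^2z'^2$. The expected displacement is at most $Cz'\sqrt N$ by Lemma 10(b), and the expected decrease is at most $C\Lambda z'^2$ by Lemma 9(a). So each of the last three stopping conditions has probability at most $C\theta$.

The expected number of rounds with $\sigma_t\ge z'/\alpha$ is at most $C$. By (9), the probability of stopping with $\sigma\ge z'$ and $w<\theta z'$ is therefore at most $C\theta$. A small $\theta$ proves the claim. If $\tau_1=\tau$, or if the claimed event fails, set $\tau'=\tau_1$.

**Second part: amplifying it.** Otherwise reset the clock, so that $w_0\ge w_*=cz$ and $\sigma_0\le\alpha z$. Let $\mathcal M_t$ be the martingale part of $\sum_{i<t}\langle W_i/w_i,W_{i+1}-W_i\rangle$. For a large constant $C'$, put
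$$Z_t=w_*+\mathcal M_t-C'\zeta S_t/z .$$
Let $\tau'$ be the first time with $t=\tau$, $Z_t\le w_*/2$ or $\sigma_t>z/\zeta$. Since $w_{t+1}\ge\langle W_t/w_t,W_{t+1}\rangle$, Lemma 13(a) and induction give, for $t<\tau'$,
$$w_t\ge Z_t+\frac cN\sum_{i<t,\ i\text{ active}}w_i,\qquad\text{hence}\qquad w_t\ge\frac{w_*}2\Big(1+\frac cN\Big)^{k_t}.$$
By (W1) and (W2), $\|g_t\|\ge cw_t\ge cz$, which gives the bound on $G_t$. On the other hand, the attempt started at an active state and the Hessian has norm at most $2\Lambda$ in the ball. So $\|g_t\|\le CK^2N^{3/2}z$, and therefore $k_{\tau'}\le CN\ell$. The first part added at most $N$ rounds.

Finally, Lemma 10(a) gives $\|S_{\tau'}\|_4\le CK^2z^2$, and then (B) gives $\|\mathcal M_{\tau'}\|_8\le CKz$. Since $\zeta K^2\le\ell^{-2}$, Hölder's inequality yields
$$\tfrac34w_*\le\mathbf EZ_{\tau'}\le\tfrac12w_*+CKz\,P(Z_{\tau'}>w_*/2)^{7/8}.$$
Thus $Z_{\tau'}>w_*/2$ with probability at least $cK^{-8/7}$. The event $\sigma_{\tau'}>z/\zeta$ has the much smaller probability at most $C(K\zeta)^8$. In the remaining case $\tau'=\tau$. ∎
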